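# Underwritten Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an "underwritten" first-price auction the winning bid stays sealed while the losers compete to pay it on the winner's behalf, in exchange for a fixed fee. We study this format with three or more risk-neutral bidders whose private values are independent and lie in $[0,1]$. The distributions are otherwise arbitrary. They are common knowledge among the bidders and unknown to the seller.

There is an equilibrium in which the bids are Myerson's ironed virtual values, truncated at zero, and expected revenue is optimal.

With small random handicaps and a small required winning margin, equilibria exist and *every* Bayes–Nash equilibrium yields expected revenue within $\varepsilon$ of the optimum. The rules depend only on $\varepsilon$ and the number of bidders. Some loss is unavoidable: a detail-free mechanism with an exactly optimal equilibrium for every prior has, for some prior, a Bayes–Nash equilibrium that loses almost all revenue.

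**Keywords:** Optimal Auctions, Detail-Free Design, Asymmetric Bidders, Full Implementation.

**JEL Classification:** C72, D44, D82.

## 1. Introduction

This paper studies a first-price auction with a second stage. The winner is named, but his bid stays sealed. The losers then quote fees for underwriting it. The winner pays the lowest fee to the loser who quoted it, and that loser pays the winning bid to the seller.

The motivation is the tournament of Anderlini and Kim (2024a), in which weak bidders compete for the right to face a strong one. Their competition turns what they know about the strong bidder into a price that the seller could not have computed. With many weak bidders whose values reach $\bar v$, and a sufficiently strong bidder with value $w$, that price $b$ solves the zero-profit condition $E[w\mid w\le b]=\bar v$. It improves on the second-price auction, but it is generally not optimal. We ask whether there is a different contract whose zero-profit condition is the pricing rule of Myerson's (1981) optimal auction. Underwriting is such a contract.

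We assume $n\ge3$ risk-neutral bidders with independent private values in $[0,1]$, whose distributions are common knowledge among them. We need no symmetry, regularity or densities, and the seller need not know who is strong.

The underwritten auction always has an equilibrium that attains the optimal revenue (Proposition 1). It also has bad Bayes–Nash equilibria, as must any detail-free mechanism that attains the optimum for every prior (Proposition 2).

Our main result is that a small change in the rules removes them all. The seller applies small random handicaps and sells only if the leading bidder is ahead by a small margin. Equilibria exist (Proposition 3). In every Bayes–Nash equilibrium, expected revenue is within an additive $\varepsilon$ of the optimum, uniformly over all priors (Proposition 4).

The proofs are in the Appendix, whose lemmas and equations carry the prefix A.

## 2. Related Literature

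Anderlini and Kim (2024b) show that their tournament is approximately optimal when the strong bidder's distribution approaches an atom in a suitable way. The premium auctions of Goeree and Offerman (2004) also use weak bidders to set a price for a strong one. Neither paper obtains the optimal revenue for arbitrary distributions.

The closest antecedent is Caillaud and Robert (2005). They obtain the optimal auction as an equilibrium of a detail-free game in which a rival who knows the winner's distribution disciplines the winner's payment. The outline of an auction followed by a pricing stage is theirs, and Proposition 1 reaches their conclusion by a different device. Our main addition is the guarantee for every Bayes–Nash equilibrium, which by Proposition 2 is unavailable to a mechanism that is exactly optimal for every prior.

A seller can also ask the bidders to report their beliefs and then use the reports. See Azar, Chen and Micali (2012), Brooks (2013, 2014), and Chen, Li and Li (2017). Brooks (2014) in particular deals with eliciting a common prior in all equilibria at a small cost. In our auction nobody reports a belief or a value. Each bidder names at most two sums of money, and information about the prior earns no rent. We know of no earlier format of this kind that is nearly optimal in every equilibrium for arbitrary asymmetric distributions.

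We use several known ideas. The identity between a price and the average marginal revenue of the types who accept it is from Bulow and Roberts (1989). Lemma A.2 is Myerson's bound in the weak-duality form of Cai, Devanur and Weinberg (2016). Deb and Pai (2017) implement the optimal auction with symmetric rules that depend on the prior. The use of small lotteries to remove equilibria goes back to Matsushima (1988) and Abreu and Sen (1991). The proof of Proposition 2 uses a deception in the sense of Jackson (1991).

## 3. Setup

### 3.1. General

A seller has one object, which is worth nothing to her. There are $n\ge3$ risk-neutral bidders with independent private values $v_i\sim F_i$. Each $F_i$ is an arbitrary probability distribution on $[0,1]$. The *prior* $F=(F_1,\dots,F_n)$ is common knowledge among the bidders. The seller knows only $n$ and the upper bound on values, which we have normalized to $1$.

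A *mechanism* is a game form, with any number of stages, that determines the allocation and the payments. It may include outside participants who have no private information and no use for the object. Participation is voluntary: everyone has a strategy under which his net payment is never positive. A mechanism is *detail-free* if its rules do not depend on $F$.

An *equilibrium* is any Bayes–Nash equilibrium with integrable payments. Strategies may be mixed, asymmetric, non-monotone or weakly dominated. The equilibria that we construct for our auctions are also perfect Bayesian.

The benchmark $R^*(F)$ is the supremum of expected revenue over all mechanisms, including those tailored to $F$, and all their equilibria.

### 3.2. Underwriting Without a Margin

In the first stage each bidder submits a sealed bid $b_i\in[0,1]$. If all bids are zero the game ends with no sale. Otherwise the highest bidder wins, with ties going to the lowest index. The seller announces the winner's name and the losing bids. She does not announce the winning bid.

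In the second stage each loser submits a sealed quote in $[0,1]$. The lowest quote is the *fee* $p$. One of the losers who quoted it, chosen uniformly, becomes the *underwriter*.

The winner receives the object and pays $p$ to the underwriter. The underwriter pays the winning bid to the seller.

### 3.3. Underwriting With a Margin

This version has two parameters: $\tau>0$, and a margin $\Delta=1/K$ with $K$ a positive integer.

After the bids are in, the seller draws independent exponential handicaps $r_i$ with mean $\tau$. The *score* of bidder $i$ is $s_i=b_i-r_i$, and the seller gives herself the score $-\Delta$. A bidder whose score is strictly higher than all other scores is the *leader*. If there is no leader the game ends with no sale.

Otherwise the seller announces the leader's name, all handicaps, and all bids except the leader's. The other bidders quote as before, and the underwriter pays the leader's bid to the seller.

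If the leader's score exceeds the next score by more than $\Delta$, he receives the object and pays the fee. If it does not, the seller keeps the object and pays the fee herself.

Define the *hurdle* of bidder $i$ by

$$t_i=r_i+\max\Big\{0,\ \Delta+\max_{j\ne i}s_j\Big\}.\tag{1}$$

It does not depend on $b_i$. Bidder $i$ leads if $b_i>t_i-\Delta$, and he buys if $b_i>t_i$.

Both auctions are detail-free. Participation is voluntary in both, since a bidder can bid $0$ and quote $1$.

## 4. Results

### 4.1. Equilibrium Behavior of the Underwriters

Values are independent, so all bidders who quote hold the same belief about the sealed bid. They are Bertrand competitors with a common expected cost. On the path of any equilibrium, therefore (see Lemma A.3),

$$p=E[\,\text{sealed bid}\mid\text{announcement}\,].\tag{2}$$

Underwriting earns nothing in expectation, so it does not distort the first stage. A bidder's actual bid determines whether he buys. The price is determined by what he is expected to have bid.

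### 4.2. Equilibrium Without a Margin

Let $\bar v_i$ be the top of the support of $F_i$. For $t\in[0,\bar v_i]$, let $\theta_i(t)$ be the smallest maximizer of $(p-t)\Pr(v_i\ge p)$ over $p\in[t,\bar v_i]$. This is the lowest monopoly price for bidder $i$ at cost $t$. Define

$$\psi_i(v)=\max\{t\in[0,\bar v_i]:\theta_i(t)\le v\},\tag{3}$$

with $\psi_i(v)=0$ if the set is empty.

The function $\psi_i$ is Myerson's ironed virtual value, truncated at zero. Suppose that $F_i$ has a positive density and that $\varphi_i(v)=v-(1-F_i(v))/f_i(v)$ is continuous and strictly increasing. In this regular case $\psi_i=\max\{\varphi_i,0\}$.

**Proposition 1 (Optimal Revenue Without a Margin).** *For every prior $F$, the auction of Subsection 3.2 has a perfect Bayesian equilibrium in which each bidder $i$ bids $\psi_i(v_i)$. In this equilibrium the winner never pays more than his value, and expected revenue is*

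$$E\big[\max_i\psi_i(v_i)\big]=R^*(F).\tag{4}$$

In the regular case the reason is as follows. If $i$ wins and the best losing bid is $t$, then by (2) the fee is

$$E[\varphi_i(v_i)\mid\varphi_i(v_i)>t]=\varphi_i^{-1}(t).$$

This is Myerson's price. Bidder $i$ wants to buy at this price exactly when $\varphi_i(v_i)>t$, and bidding his virtual value achieves that.

**Remark 1 (One Strong Bidder).** Consider the uniform example of Anderlini and Kim (2024a), with the cap on bids and quotes rescaled to $\bar w>2$. The weak bidders have values on $[0,1]$ and the strong bidder has a value on $[0,\bar w]$. In their equilibrium the weak bids are below $2$, so the tournament earns less than $2$ however large $\bar w$ is.

In the underwritten auction the weak bid $\max\{2v-1,0\}$ and the strong bidder bids $\max\{2w-\bar w,0\}$. Against a best losing bid $t$, a weak winner pays $(1+t)/2$ and the strong bidder pays $(\bar w+t)/2$. Expected revenue is at least $\bar w/4$.

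### 4.3. Exact Optimality and Bad Equilibria

The auction without a margin has other equilibria. For instance, all bidders may bid zero because any winner is believed to have bid $1$. No redesign can remove all such Bayes–Nash equilibria and keep exact optimality.

**Proposition 2 (The Cost of Exact Optimality).** *Suppose that a mechanism has an equilibrium with expected revenue $R^*(F)$ at the prior $F$. Let $F'$ be any prior such that, for each $i$, the measures $F'_i$ and $F_i$ coincide on $[\theta_i(0),1]$. Then the same mechanism has an equilibrium at $F'$ with expected revenue $R^*(F)$.*

*In particular, for every $\eta>0$ there are priors $F$ and $F'$, each with identical bidders and positive densities on $[0,1]$, with the following property. Any mechanism with an optimal equilibrium at $F$ has an equilibrium at $F'$ with expected revenue below $\eta$, although $R^*(F')>1-\eta$.*

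### 4.4. Equilibrium and Revenue With a Margin

By Proposition 2, a detail-free guarantee that covers all priors and all equilibria can only be approximate. The margin provides one.

**Proposition 3 (Existence With a Margin).** *For every prior $F$, every $\tau>0$ and every $\Delta=1/K$, the auction of Subsection 3.3 has a perfect Bayesian equilibrium.*

**Proposition 4 (Revenue and Bids in Every Equilibrium).** *Fix any prior $F$ and any equilibrium of the auction of Subsection 3.3. Its expected revenue $R$ satisfies*

$$R\ \ge\ R^*(F)-\tau-\frac{n\Delta}{\tau},\tag{5}$$

*and the bid of each bidder $i$ satisfies*

$$E\big[(b_i-\psi_i(v_i))^2\big]\ \le\ 2\Delta.\tag{6}$$

*In particular, if $\tau=\varepsilon/2$ and $K\ge4n/\varepsilon^2$, then $R\ge R^*(F)-\varepsilon$ for every prior and every equilibrium.*

The handicaps make every hurdle possible, so a bidder cares about every part of the price schedule that he faces. The margin makes the fee at hurdle $t$ an average of the bids above $t-\Delta$.

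A bidder who raises his bid slightly therefore buys, at the new hurdles he clears, for a fee that still averages over his original bid. Since he chooses not to do so, his value cannot exceed that average. This leads to

$$E[b_i\mid v_i\ge z]\ \ge\ z\qquad\text{whenever }\Pr(v_i\ge z)>0.\tag{7}$$

Condition (7) says that the bids cover the revenue of every posted price. From one bidder's point of view, any mechanism is a lottery over posted prices. Hence the expected highest bid is at least $R^*(F)$, and the seller collects almost all of it.

**Remark 2 (Scope).** The loss in (5) is additive, and the result concerns exact equilibria without collusion. The seller must be able to keep the leading bid sealed until the quotes are in, and then open it verifiably. An underwriter can lose money ex post. So can the seller when the margin is missed, which happens with probability at most $n\Delta/\tau$.

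### 4.5. Several Winners

Suppose now that the seller can serve any set of bidders in a family $\mathcal J$ that contains all singletons and is closed under taking subsets. Bidder $i$ has value $v_i$ for being served. This covers identical units with unit demands, and combinatorial auctions in which each bidder wants one known bundle. The benchmark $R^*(F)$ is defined as before.

One winner's hurdle may now reveal another winner's bid. We therefore give each bidder $i$ his own pair of risk-neutral outside underwriters who know $F$. When called to quote, they are told only the other bids and any handicaps.

Without a margin, the seller serves the feasible set of positive bidders with the largest total bid, breaking ties by a fixed ordering of the sets. Each winning bid is underwritten. With a margin, the hurdle (1) is replaced by

$$t_i=r_i+\max_{J\in\mathcal J:\,i\notin J}\ \sum_{j\in J}s_j-\max_{J\in\mathcal J:\,i\in J}\ \sum_{j\in J\setminus\{i\}}s_j.\tag{8}$$

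The bid of $i$ is underwritten if $b_i>t_i-\Delta$. He is served and pays the fee if $b_i>t_i$. Otherwise the seller pays any fee that is due.

**Proposition 5 (General Feasibility Constraints).** *With two outside underwriters for each bidder, Propositions 1, 3 and 4 hold for these rules and any $n\ge1$, with two changes. The left side of (4) becomes $E[\max_{J\in\mathcal J}\sum_{i\in J}\psi_i(v_i)]$. The loss in (5) becomes $n\tau+n\Delta/\tau$, which is at most $\varepsilon$ if $\tau=\varepsilon/(2n)$ and $K\ge4n^2/\varepsilon^2$.*

## Appendix

We drop the bidder's index when only one bidder is involved, and we write $E[Y;A]$ for $E[Y\mathbf 1_A]$. Let $D(p)=\Pr(v\ge p)$, which is non-increasing, left-continuous and upper semicontinuous. For $t\in[0,\bar v]$ let

$$\Pi(t)=\max_{p\in[t,\bar v]}(p-t)D(p),$$

and let $\Pi(t)=0$ for $t>\bar v$. By upper semicontinuity the maximizers form a non-empty compact set, so $\theta(t)$ is well defined. For all $t\ge0$ and all $p$ we have $\Pi(t)\ge0$ and $\Pi(t)\ge(p-t)D(p)$.

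We say that a random variable $b\in[0,1]$ *covers* $v$ if

$$E[b;\,v\ge z]\ge zD(z)\qquad\text{for all }z\in[0,1].$$

**Lemma A.1 (Virtual Values).** *The function $\psi$ is well defined and non-decreasing, and*

$$\psi(v)\ge t\iff v\ge\theta(t)\qquad\text{for }0<t\le\bar v.\tag{A.1}$$

*Moreover:*

*(a) $E(\psi(v)-t)^+=\Pi(t)$ for all $t\ge0$.*

*(b) $\psi(v)$ covers $v$.*

*(c) Let $W$ be either $(t,1]$ with $0\le t<1$, or $[t,1]$ with $0<t\le1$. There is $p_W\in W$ such that, for every $v\in[0,\bar v]$,*

$$\psi(v)\in W\ \Rightarrow\ v\ge p_W,\qquad\psi(v)\notin W\ \Rightarrow\ v\le p_W.$$

*If $\Pr(\psi\in W)>0$, we can take $p_W=E[\psi\mid\psi\in W]$.*

**Proof.** On $[0,\bar v]$ we have $\Pi(t)=\max_{p\in[0,\bar v]}(p-t)D(p)$. So $\Pi$ is convex and Lipschitz there, $-D(\theta(t))$ is a subgradient at $t$, and $\Pi(\bar v)=0$. Hence

$$\Pi(t)=\int_t^{\bar v}D(\theta(s))\,ds.\tag{A.2}$$

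Let $s<t$, $p=\theta(s)$ and $p'=\theta(t)$. If $p'<p$, then

$$(p-s)D(p)>(p'-s)D(p')\qquad\text{and}\qquad(p'-t)D(p')\ge(p-t)D(p).$$

Adding these gives $D(p)>D(p')$, which is impossible. So $\theta$ is non-decreasing.

As $s\uparrow t$, $\theta(s)$ increases to some $p\in[t,\theta(t)]$. Continuity of $\Pi$ and left-continuity of $D$ give $\Pi(t)=(p-t)D(p)$, so $p=\theta(t)$. Thus $\theta$ is left-continuous. It follows that the maximum in (3) is attained, that $\psi$ is non-decreasing, and that (A.1) holds. Part (a) follows from (A.1) and (A.2).

For (b), put $t=\psi(z)$. By monotonicity $(\psi(v)-t)^+=(\psi(v)-t)\mathbf 1\{v\ge z\}$. Therefore

$$E[\psi;\,v\ge z]=tD(z)+\Pi(t)\ge zD(z).$$

For (c) there are three cases.

*Case 1: $W=[t,1]$ has positive probability.* By (a) and (A.1), $E[\psi\mid\psi\ge t]=t+\Pi(t)/D(\theta(t))=\theta(t)$. The two implications follow from (A.1).

*Case 2: $W=(t,1]$ has positive probability.* Then $t<\bar v$. Let $\theta^+=\lim_{s\downarrow t}\theta(s)$. Letting $s\downarrow t$ in $\Pi(s)=(\theta(s)-s)\Pr(\psi\ge s)$ gives $\Pi(t)=(\theta^+-t)\Pr(\psi>t)$. By (a), $E[\psi\mid\psi>t]=\theta^+$. The two implications follow from (A.1) applied to $s>t$.

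*Case 3: $W$ has probability zero.* Since $\Pi>0$ on $[0,\bar v)$, part (a) gives $t\ge\bar v$. Take $p_W=t$ if $t\in W$, and $p_W=1$ otherwise. Then $v\le p_W$ always. Also, $\psi(v)\in W$ is possible only if $t\in W$ and $\psi(v)=t=\bar v$, in which case $v=\bar v=p_W$. ∎

**Lemma A.2 (Covering Bids).** *If the pairs $(v_i,b_i)$ are independent across bidders and each $b_i$ covers $v_i$, then $R^*(F)\le E[\max_ib_i]$.*

**Proof.** Fix any mechanism, any equilibrium of it, and a bidder. For $z\in\mathbb R$, let $u(z)$ be the supremum of the payoffs he could obtain with value $z$ against the others' equilibrium play. The function $u$ is a supremum of affine functions with slopes in $[0,1]$, and it is finite at almost every type. So it is finite and convex. Voluntary participation gives $u(0)\ge0$.

For almost every type $v$, the equilibrium probability of winning $X(v)$ is a subgradient of $u$ at $v$, and the expected payment is $T(v)=vX(v)-u(v)$. Extend $X$ to all of $[0,1]$ by choosing subgradients. Then $X$ is non-decreasing and $u(v)=u(0)+\int_0^vX(z)\,dz$.

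For $a\in[0,1)$ let $Z_a=\{z\in[0,1]:X(z)>a\}$. Let $p_a=\inf Z_a$, with $p_a=1$ if $Z_a$ is empty. By Fubini's theorem,

$$vX(v)-\int_0^vX(z)\,dz=\int_0^1p_a\mathbf 1\{v\in Z_a\}\,da.$$

Each $Z_a$ is $[p_a,1]$ or $(p_a,1]$. The covering inequality extends to sets of the second kind by letting $z\downarrow p_a$. Hence

$$E[T(v)]=\int_0^1p_a\Pr(v\in Z_a)\,da-u(0)\ \le\ \int_0^1E[b;\,v\in Z_a]\,da=E[bX(v)].\tag{A.3}$$

Let $x_i(v_1,\dots,v_n)$ be the equilibrium probability that $i$ receives the object. By independence, $E[b_iX_i(v_i)]=E[b_ix_i(v_1,\dots,v_n)]$. Outside participants pay at most zero in expectation. So expected revenue is at most $E[\sum_ib_ix_i]\le E[\max_ib_i]$. ∎

The next lemma is the standard Bertrand argument.

**Lemma A.3 (Competing Underwriters).** *Let $c\in[0,1]$. Two or more players choose quotes in $[0,1]$. One of those with the lowest quote, chosen uniformly, earns his quote minus $c$, and the rest earn zero. In every mixed equilibrium the lowest quote equals $c$ almost surely.*

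**Proof.** If quotes below $c$ have positive probability, some player is chosen with such a quote with positive probability. He gains by replacing all those quotes with $c$. So all quotes are at least $c$ almost surely.

Let $m_j$ be the top of the support of player $j$. Suppose that $m=\min_jm_j>c$. Every player then has a positive equilibrium payoff, since he could quote $(c+m)/2$. A player with $m_j>m$ would use quotes that earn zero, so $m_j=m$ for all $j$.

If some player has no atom at $m$, a rival's quotes near $m$ earn arbitrarily little. The rival uses such quotes with positive probability, which contradicts his positive payoff. So all players have atoms at $m$. But then a quote slightly below $m$ is strictly better than $m$. Hence $m=c$. ∎

**Proof of Proposition 1.** Given the other bids $b_{-i}$, let $W=W_i(b_{-i})$ be the set of bids with which $i$ wins. It is either empty or an interval as in Lemma A.1(c).

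Let each bidder bid $\psi_i(v_i)$. When $i$ is announced as the winner, let every loser quote the number $p_W$ computed from $F_i$. If $\Pr(\psi_i\in W)>0$, the losers believe that the winning bid is distributed as $\psi_i(v_i)$ conditional on $W$, as Bayes' rule requires. Otherwise they believe that it equals $p_W$, which lies in $W$.

In both cases the expected cost of underwriting is $p_W$. A lower quote loses money. A higher quote is never chosen, because $n\ge3$ and another loser quotes $p_W$. So the quotes are sequentially rational, and a loser expects zero whatever he bid.

Against $b_{-i}$, bidder $i$ therefore obtains $v_i-p_W$ if his bid is in $W$, and zero otherwise. By Lemma A.1(c), the bid $\psi_i(v_i)$ is optimal against every $b_{-i}$, and it never leads to a payment above $v_i$.

The seller receives the highest bid, so expected revenue is $E[\max_i\psi_i(v_i)]$. This is at least $R^*(F)$ by Lemmas A.1(b) and A.2. It is at most $R^*(F)$ by definition. ∎

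**Proof of Proposition 2.** The proof has three steps.

**Step 1.** *In an optimal equilibrium at $F$, each bidder has $X=0$ on $[0,\theta(0))$ and $u=0$ on $[0,\theta(0)]$.*

Apply the proof of Lemma A.2 with $b_i=\psi_i(v_i)$. By (4), every inequality in that proof must be an equality. Thus $u(0)=0$, and for almost every $a$,

$$p_a\Pr(v\in Z_a)=E[\psi;\,v\in Z_a].$$

Suppose that $p_a<\theta(0)$. Since $\psi=0$ below $\theta(0)$, the right side equals $E[\psi]=\Pi(0)$. The left side is at most $p_aD(p_a)$, which is below $\Pi(0)$ because $\theta(0)$ is the smallest monopoly price. So $p_a\ge\theta(0)$ for almost every $a$, and the claim follows.

**Step 2.** *There is an equilibrium at $F'$ with the same revenue.*

Let the types $v_i\ge\theta_i(0)$ play as they do at $F$. Let each lower type draw a fictitious value from $F_i$ conditional on $[0,\theta_i(0))$, and play as that value does at $F$. Outside participants keep their strategies.

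The interval $[0,\theta_i(0))$ has the same mass under $F_i$ and $F'_i$. So the distribution of each participant's play is unchanged. Expected revenue, the functions $u_i$, and the problems of the outside participants are therefore unchanged as well.

The high types still play best responses. By Step 1, the low types never win and pay zero in expectation. They obtain $0=u_i(v_i)$, so they too play best responses.

**Step 3.** *The example.*

Fix $0<\gamma<1/4$. Under $F$, let each value be

- uniform on $[0,\gamma^2]$ with probability $1-\gamma$,
- uniform on $[1-\gamma,1]$ with probability $\gamma(1-\gamma)$, and
- uniform on $[0,1]$ with probability $\gamma^2$.

The posted price $1-\gamma$ earns at least $\gamma(1-\gamma)^2>\gamma(1-2\gamma)$. A price in $[0,\gamma^2]$ earns at most $\gamma^2<\gamma(1-2\gamma)$. A price in $(\gamma^2,1-2\gamma]$ earns at most $\gamma(1-2\gamma)$. So $\theta(0)>1-2\gamma$.

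Obtain $F'$ by moving the first component to the uniform distribution on $[1-3\gamma,1-2\gamma]$. Then Step 2 applies. We have $R^*(F)\le E[\max_iv_i]\le\gamma^2+n\gamma$, while a posted price gives $R^*(F')\ge(1-3\gamma)(1-\gamma)$. Taking $\gamma$ small completes the proof. ∎

**Proof of Proposition 3.** We first construct, separately for each bidder, a distribution of bids on $\{0,\Delta,\dots,K\Delta\}$ and a schedule of fees.

Let $\mathcal S$ be the set of vectors with $1=S_0\ge S_1\ge\dots\ge S_K\ge0$. We read $S_k$ as $\Pr(b\ge k\Delta)$. Let $\mathcal P$ be the set of vectors $p_0\le\dots\le p_K$ with $k\Delta\le p_k\le1$. Both sets are compact and convex. Consider the conditions

$$\Pr(v>p_k)\le S_{k+1}\le\Pr(v\ge p_k)\qquad(0\le k<K),\tag{A.4}$$

$$p_kS_k=k\Delta S_k+\Delta\sum_{l>k}S_l\qquad(0\le k\le K).\tag{A.5}$$

Given $p\in\mathcal P$, the solutions $S\in\mathcal S$ of (A.4) form a convex set. It is non-empty, since we can take $S_{k+1}=\Pr(v>p_k)$.

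Given $S\in\mathcal S$, the solutions $p\in\mathcal P$ of (A.5) form a convex set. It is non-empty, since we can take $p_k=E[b\mid b\ge k\Delta]$ when $S_k>0$ and $p_k=1$ otherwise.

Both correspondences have closed graphs. For (A.4), this is because $\Pr(v>p)$ is lower semicontinuous and $\Pr(v\ge p)$ is upper semicontinuous. Kakutani's theorem gives a pair $(S,p)$ that satisfies both conditions.

Let a bidder with value $v$ draw $\xi$ uniformly on $(0,1)$ and compute $Q=F((v,1])+\xi F(\{v\})$. The variable $Q$ is uniform on $[0,1]$. Let him bid $\Delta$ times the number of indices $k\ge1$ with $Q<S_k$. Then $\Pr(b\ge k\Delta)=S_k$. By (A.4), almost surely, for each $k<K$,

$$v>p_k\ \Rightarrow\ b\ge(k+1)\Delta,\qquad v<p_k\ \Rightarrow\ b\le k\Delta.\tag{A.6}$$

We change the strategy on a null set so that (A.6) always holds.

When this bidder leads with a hurdle $t\in[k\Delta,(k+1)\Delta)$, let all the others quote $p_k$. Here $k\le K$, because a leader has $t<1+\Delta$. For bids on the grid, $b>t-\Delta$ is equivalent to $b\ge k\Delta$. So if $S_k>0$, the posterior mean of his bid is $p_k$ by (A.5). If $S_k=0$, let the others believe that he bid $p_k$. This is consistent with his leading, since $p_k\ge k\Delta>t-\Delta$.

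As in the proof of Proposition 1, the quotes are sequentially rational and earn zero. By (A.6), for each $k<K$ the bidder clears the hurdles in $[k\Delta,(k+1)\Delta)$ if $v>p_k$, and does not clear them if $v<p_k$. No bid clears a hurdle $t\ge1$. His bid is therefore optimal. ∎

**Proof of Proposition 4.** Fix an equilibrium. The proof has five steps. In all but Step 4 we consider a single bidder $i$.

His hurdle $t$ is independent of $(v,b)$. By (1), it is the sum of $r_i$ and an independent non-negative variable. That variable is zero with positive probability, for instance when all other handicaps exceed $1+\Delta$. So $t$ has a density $g$ with

$$0<g(t)\le1/\tau\qquad\text{for all }t>0.\tag{A.7}$$

Let $\beta$ be the top of the support of $b$, and let $\beta^+=\min\{\beta+\Delta,1\}$. Define

$$P(t)=E[b\mid b>t-\Delta]\qquad\text{for }0\le t<\beta+\Delta.$$

The conditioning event has positive probability. The function $P$ is non-decreasing and takes values in $[0,1]$.

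**Step 1.** *When $i$ leads, the fee is $P(t)$ almost surely. Expected profits from underwriting are zero.*

An announcement that names $i$ reveals the handicaps, the other bids, and the event $b>t-\Delta$. Conditional on it, $b$ has mean $P(t)$. Moreover, $b$ and the private information of the individual other bidders remain mutually independent. Those bidders' values no longer enter their payoffs.

Their quotes are therefore independent mixed strategies in the game of Lemma A.3, with $c=P(t)$. These strategies form an equilibrium of that game for almost every announcement. Otherwise some bidder could gain by changing his quote on a set of announcements of positive probability. (If any quote is a profitable deviation, so is a rational one, so the change can be made measurably.) Lemma A.3 gives the claim.

**Step 2.** *Almost surely, the pair $(v,b)$ satisfies*

$$P(t)\le v\ \text{ for all }t\in(0,b),\qquad P(t)\ge v\ \text{ for all }t\in(b,\beta^+).\tag{A.8}$$

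For $y\in[0,\beta^+]$ let

$$U(v,y)=\int_0^y\big(v-P(t)\big)g(t)\,dt.$$

By Step 1, applied to every bidder, the equilibrium payoff of $i$ is $E[U(v,b)]$.

Suppose that he instead uses a bidding rule $y(v)\in[0,\beta^+]$ and always quotes $1$. He never loses money as an underwriter. He buys only when $t<\beta^+$. Given any handicaps and rival bids that produce such a hurdle, he also leads with positive probability in equilibrium. So Step 1 applies to almost all the announcements at which he buys, and he pays $P(t)$. The deviation therefore yields at least $E[U(v,y(v))]$.

It follows that, almost surely, $b$ maximizes $U(v,\cdot)$ on $[0,\beta^+]$. Recall that $P$ is non-decreasing and $g>0$. If $P(t)>v$ for some $t\in(0,b)$, lowering the bid to $t$ is strictly better. If $P(t)<v$ for some $t\in(b,\beta^+)$, raising the bid to $t$ is strictly better. This proves (A.8).

**Step 3.** *The bid $b$ covers $v$.*

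Fix $z$ with $D(z)>0$. Let $A=\{v\ge z\}$, and let $a$ be the essential infimum of $b$ on $A$. If $a\ge z$ there is nothing to prove. Otherwise $a<1$ and $a\le\beta$. So the interval $I=(a,\min\{a+\Delta,1\})$ is non-empty and is contained in $(0,\beta^+)$.

For each $t\in I$, the event $A\cap\{b<t\}$ has positive probability. The second half of (A.8) then gives

$$P(t)\ge z\qquad\text{for all }t\in I.\tag{A.9}$$

Next, $b\le a$ almost surely outside $A$. Indeed, if $v<z$ and $b>a$, we can pick $t\in I$ with $t<b$. The first half of (A.8) gives $P(t)\le v<z$, which contradicts (A.9).

Now fix $t\in I$. Since $t-\Delta<a$, the event $\{b>t-\Delta\}$ contains $A$ up to a null set. Bids on $A$ are at least $a$, and bids on the rest of this event are at most $a$. Hence

$$E[b\mid A]\ \ge\ E[b\mid b>t-\Delta]=P(t)\ \ge\ z.$$

**Step 4.** *Inequality (5) holds.*

By Step 3 and Lemma A.2, $E[\max_ib_i]\ge R^*(F)$.

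Let $B$ be the leader's bid, with $B=0$ if there is no leader. Almost surely scores are not tied, so either the leader has the highest score or all scores are negative. In both cases $B\ge b_j-r_j$ for every $j$. Let $j$ be the first bidder with the highest bid. This choice is independent of the handicaps, so

$$E[B]\ge E[\max_ib_i]-\tau.$$

The seller receives $B$. She pays a fee, which is at most $1$, only if $t_i\in[b_i,b_i+\Delta)$ for some $i$. By (A.7) this event has probability at most $n\Delta/\tau$. This proves (5).

**Step 5.** *Inequality (6) holds.*

For $0<t<\beta$ write $S(t)=\Pr(b>t)$. By the definition of $P$,

$$E(b-t)^+=S(t)\big(P(t+\Delta)-t\big).$$

The first half of (A.8) gives $S(t)\le D(P(t))$. Hence $S(t)(P(t)-t)\le\Pi(t)$; if $P(t)<t$, this holds because $\Pi\ge0$. By Lemma A.1(a),

$$E(b-t)^+-E(\psi-t)^+\le P(t+\Delta)-P(t).$$

For $t\ge\beta$ the left side is at most zero. Integrating over $t$ gives

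$$\frac{E[b^2]-E[\psi^2]}{2}\ \le\ \int_\beta^{\beta+\Delta}P(t)\,dt-\int_0^\Delta P(t)\,dt\ \le\ \Delta.\tag{A.10}$$

For $0<t\le\bar v$, Step 3 and Lemma A.1 give

$$E[b;\,\psi\ge t]=E[b;\,v\ge\theta(t)]\ \ge\ \theta(t)D(\theta(t))=tD(\theta(t))+\Pi(t)=E[\psi;\,\psi\ge t].$$

Integrating over $t$ yields $E[b\psi]\ge E[\psi^2]$. Together with (A.10),

$$E[(b-\psi)^2]=E[b^2]-2E[b\psi]+E[\psi^2]\ \le\ E[b^2]-E[\psi^2]\ \le\ 2\Delta.\qquad∎$$

**Proof of Proposition 5.** The last line of the proof of Lemma A.2 now gives

$$R^*(F)\le E\Big[\max_{J\in\mathcal J}\sum_{i\in J}b_i\Big]\tag{A.11}$$

for independent covering bids.

Consider the rules without a margin, and fix $b_{-i}$. The best set that contains $i$, and the best set that omits him, do not depend on his positive bid. His winning bids therefore form an empty set or an interval as in Lemma A.1(c). His underwriters learn only that his bid is in this set. The proof of Proposition 1 applies, with these two underwriters in place of the losers and (A.11) in place of Lemma A.2.

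Now consider the rules with a margin. By (8), $b_i>t_i$ exactly when $i$ belongs to every feasible set with the largest total score. So the served set is always feasible. Almost surely it is the unique set with the largest total score.

The term added to $r_i$ in (8) is independent of $(r_i,v_i,b_i)$. It is non-negative because $\mathcal J$ is closed under taking subsets. It is zero when all other scores are negative, because $\{i\}\in\mathcal J$. Thus (A.7) holds.

The proof of Proposition 3, and Steps 1, 2, 3 and 5 of the proof of Proposition 4, use only three features of the auction: the hurdle is independent of the bidder and satisfies (A.7), at least two underwriters compete, and all they learn about his bid is that $b_i>t_i-\Delta$. These arguments therefore carry over.

In Step 4, the total bid of the served bidders is at least their total score. Almost surely, that score is at least $\max_{J\in\mathcal J}\sum_{i\in J}b_i-\sum_ir_i$. The seller's expected fees are again at most $n\Delta/\tau$. By (A.11),

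$$R\ge R^*(F)-n\tau-\frac{n\Delta}{\tau}.\qquad∎$$
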